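\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{\bfseries A Nearly Tight Query Lower Bound for\\ Quantum Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether a quantum algorithm can approximately maximize a submodular
function with a number of value queries independent of the ground-set size $n$.
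\citet{JSY} achieved ratio $1/2-\eps$ without constraints, and ratio
$1-1/e-\eps$ for monotone functions under a cardinality budget $k=\Theta(n)$,
each with $O_\eps(\log n)$ queries. We show that the first logarithm is
essentially necessary and the second is not. Without constraints, every fixed
ratio above the trivial $1/4$ requires $\Omega(\log n/(\log^* n)^2)$ quantum
queries. This determines the complexity of all ratios in $(1/4,1/2)$ up to a
factor $(\log^* n)^2$. The bound is nearly linear in the advantage over $1/4$,
and we give an algorithm with linear dependence. For a budget $k=\Theta(n)$, in
contrast, $O_\eps(1)$ quantum queries achieve ratio $1-1/e-\eps$. Under a
knapsack or partition-matroid constraint, the nearly logarithmic lower bound
returns.

The lower bound hides information at many scales and shows that each Fourier
frequency of a $T$-query algorithm detects only $O(T)$ of them. A hierarchy of
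band-limited perturbations, together with Siegel's lemma, prevents the
algorithm from reaching further scales by cancellation between queries.
\end{abstract}

\section{Introduction}
A set function is submodular if an element's contribution can only shrink as
the set grows. We are given value queries to a nonnegative submodular function
$f$ on an $n$-element set $N$, and we wish to approximate
\[
 \OPT_{\mathrm u}=\max_{S\subseteq N}f(S)
 \qquad\text{or, for monotone $f$,}\qquad
 \OPT_k=\max_{|S|\le k}f(S).
\]

\paragraph{Classical query complexity.}
Without constraints, a uniformly random set has expected ratio $1/4$, and a
fixed ratio above $1/2$ costs exponentially many queries \citep{FMV}. In
between, $O(n)$ queries suffice \citep{BFNS} and $\Omega(n/\log n)$ are needed
\citep{LFKK}. Under a cardinality constraint, greedy achieves $1-1/e$
\citep{NWF}. If $k=cn$ for a fixed rational $c$, every fixed ratio above $c$
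again needs $\Omega(n/\log n)$ queries \citep{LFKK}.

\paragraph{Logarithmic quantum algorithms.}
\citet{JSY} showed that both near-linear bounds collapse under quantum
queries. Their algorithms reach $1/2-\eps$ and, for $k=cn$, $1-1/e-\eps$ with
$O(\log n)$ queries. They use a two-query experiment that samples the marginal
gains of all elements at once. The unconstrained algorithm repeats it at
$O(\log n)$ scales. The cardinality algorithm repeats it until all estimates
are accurate simultaneously.

\paragraph{From logarithmically many queries to constantly many?}
One experiment already reports on every element, so it is not clear that the
cost must grow with $n$ at all. Counting information gives no obstruction: the
output has $n$ bits, and one query identifies an additive function with
zero--one weights \citep{BV,TS}. The hybrid arguments of \citet{JSY} apply
above the approximation thresholds, or give $\Omega(\sqrt{n/k})$, which is
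constant for $k=cn$. We know of no earlier lower bound that grows with $n$ in
either regime. It turns out that the two problems have different answers.

\subsection{Our results}
We work in the exact digital oracle model of \citet{JSY}, recalled in
Section~\ref{sec:prelim}. Query counts are caps on every execution path.
Logarithms are binary, and $\log^*$ is the iterated logarithm.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for all
$n\ge2$ and $0<\eps\le1/4$. If a $Q$-query quantum algorithm achieves ratio
$1/4+\eps$ for unconstrained nonnegative submodular maximization, in
expectation or with probability at least $1/50$, then
\begin{equation}\label{eq:main}
 Q+1\ \ge\ \frac{c_0\,\eps\log n}{\log(1/\eps)+(\log^* n)^2}.
\end{equation}
This holds even for functions with values in $\{0,1,\dots,n^2\}$.
\end{theorem}
Thus the unconstrained algorithm of \citet{JSY} is optimal in $n$ up to a
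factor $O((\log^* n)^2)$, and ratio $0.26$ costs almost as much as ratio
$0.49$. We do not know whether the remaining factor can be removed. The factor
$\eps$ in \eqref{eq:main} is unavoidable.

\begin{theorem}\label{thm:small}
For $0<\eps\le1/5$, a quantum algorithm achieves expected ratio $1/4+\eps$
without constraints using $O(\eps\log n+\log(1/\eps))$ queries.
\end{theorem}
For $\eps\ge\log\log n/\log n$, the two bounds differ by a factor
$O(\log(1/\eps)+(\log^* n)^2)$. Each query therefore buys an advantage of
roughly $1/\log n$. The cardinality problem behaves differently.

\begin{theorem}\label{thm:card}
Let $f$ be monotone, $1\le k\le n$, and $0<\eps<1/2$. A quantum algorithm
returns a set $S$ with $|S|\le k$ and $\E f(S)\ge(1-1/e-\eps)\OPT_k$ using
$O((n/(\eps k))^6)$ queries.
\end{theorem}
For $k=cn$ with a fixed rational $c<1-1/e-\eps$, this separates $O(1)$ quantum
queries from $\Omega(n/\log n)$ classical queries. We have not optimized the
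exponent. The result does not extend to the next simplest constraints.

\begin{theorem}\label{thm:knap}
For all $n\ge2$ and $0<\eps\le1/4$, there are a knapsack constraint and a
partition matroid on $n$ elements with the following property. Under either
constraint, given explicitly, achieving expected ratio $1/2+\eps$ for monotone
submodular functions requires a number $Q$ of queries satisfying
\eqref{eq:main}.
\end{theorem}

\subsection{Related work}
\paragraph{Queries that return sums.}
\citet{LSZ} learn a vector in $\{0,\dots,M-1\}^n$ with $\lceil\log M\rceil$
quantum subset-sum queries, one for each scale. Their lower bounds for learning
graphs concern outputs much longer than one query register. Our output is only
$n$ bits long, and it need only be weakly correlated with the optimum.

\paragraph{Fourier forms of the polynomial method.}
Our starting point is the polynomial method \citep{BBCMW} in its Fourier form:
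few queries produce only frequencies of a restricted shape. \citet{CHL} use the
matrix rank of a frequency for matrix--vector queries over finite fields.
\citet{ACF} use it for real parameters in convex optimization. We use a
different measure, the number of scales that a frequency detects.

\paragraph{Subset sums at many scales.}
The subset sums of $m$ real numbers occupy $O(m\log m)$ dyadic scales. This is
a lemma of Goemans, used by \citet{Radzik}. Goldmann showed it to be tight; see
\citet{GGJ}. Our Theorem~\ref{thm:count} is a linear bound of this kind under
additional hypotheses, which our hard functions enforce.

\subsection{Technique overview}
\subsubsection{Lower bounds}
The hard function has $L$ levels of equal total weight. Later levels have more
and lighter elements. Half of each level belongs to a hidden set $O$, and
beating $1/4$ requires correlation with $O$ on many levels.

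The output probabilities of a $T$-query algorithm are trigonometric
polynomials in the hidden weights. In each term, the frequency of a weight is a
subset sum of $2T$ numbers, and detecting a weight $u$ needs a frequency of
order at least $1/u$. Adding band-limited noise to that weight erases much
larger frequencies. This is not enough, because cancellation lets $2T$ numbers
reach $\Theta(T\log T)$ scales.

Cancellation between two queries can be prevented by giving them independent
noise whenever they differ on a heavier level. However, noise that depends on
$\ell$ levels must be weakened by a factor polynomial in $\ell$ for our
function to stay submodular. It then controls frequencies only to within
$O(\log\ell)$ scales. We therefore add stronger noise on exponentially shorter
blocks of levels, and repeat this $H=O(\log^* L)$ times. The surviving subset
sums are given by a product of $H+1$ totally unimodular matrices. By Siegel's
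lemma, any $4T$ of them satisfy an integer relation with coefficients
$2^{O(H^2)}$. No such relation exists if their magnitudes are further apart
than this, and there is room for about $\log n/H^2$ levels at that spacing.

\subsubsection{Algorithms}
Both algorithms use the phase experiment of \citet{JSY}. For a small
advantage, we inspect a random window of $O(\eps\log n)$ scales and act only on
elements whose marginals lie in it. Under a cardinality constraint, one scale
suffices. Heavy elements either are few and fit in the budget, or are so
numerous that any $k$ of them will do. We can then charge estimation errors in
expectation and avoid a union bound.

\subsection{Paper structure}
Section~\ref{sec:prelim} fixes the model and collects tools.
Sections~\ref{sec:family}--\ref{sec:lower} prove the lower bounds: the hard
family, the count of scales, and their combination. Sections~\ref{sec:small}
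and~\ref{sec:card} give the two algorithms. Each of these two sections has its
own notation and depends only on Section~\ref{sec:prelim}.

\section{Preliminaries and oracle model}\label{sec:prelim}
\subsection{Submodularity and random sets}
Write $f(i\mid S)=f(S+i)-f(S)$, $a^+=\max\{a,0\}$, and $[m]=\{1,\dots,m\}$.
A \emph{$p$-sample} of a set keeps each element independently with probability
$p$. Let $\varphi(p)=\E f(Z)$ for a $p$-sample $Z$ of $N$. We use three
standard facts.
\begin{enumerate}
\item[(F1)] The function $\varphi$ is concave, and
$\varphi'(p)=\sum_i\E f(i\mid Z-i)$ \citep[Lemma~2.1]{JSY}.
\item[(F2)] The union of a $p$-sample of $O$ and an independent $q$-sample of
$N\setminus O$ has expected value at least $p(1-q)f(O)$
\citep[Lemma~2.3]{FMV}.
\item[(F3)] If $|S|\ge k$, a uniform $k$-subset of $S$ has expected value at
least $kf(S)/|S|$. Indeed, expected marginals decrease along a random ordering
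of $S$.
\end{enumerate}

\subsection{Oracle model and phase states}
A query is the unitary
$|S\rangle|z\rangle\mapsto|S\rangle|z\oplus\operatorname{enc}(f(S))\rangle$,
where $\operatorname{enc}$ is a public finite exact encoding. Every subset may
be queried. All operations between queries are free and exact.

\begin{lemma}[{\citealp[Lemma~4.1]{JSY}}]\label{lem:phase}
Let $X,U\subseteq N$ be disjoint, let $Z$ be a $p$-sample of $U$ with law
$\mu_p$, and put $G_i=f(i\mid X\cup(Z-i))$. For every real $\lambda$, two
queries prepare
$\sum_{Z}\sqrt{\mu_p(Z)}\,e^{\ii\lambda f(X\cup Z)}|Z\rangle$.
Measuring $\sigma_x$ on all qubits gives, for each $i\in U$, a sign with mean
$2\sqrt{p(1-p)}\,\E\cos(\lambda G_i)$. For $\sigma_y$, the cosine is replaced
by the sine.
\end{lemma}

\subsection{Concentration, lattice, and Fourier tools}
We use the inequality of \citet{Hoeffding}: a sum of $s$ samples from a
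population in $[0,1]$, drawn with or without replacement, exceeds its mean by
at least $t$ with probability at most $e^{-2t^2/s}$.

\begin{lemma}[Siegel's lemma; \citealp{BoVa}]\label{lem:siegel}
If $V$ is an $a\times b$ integer matrix of rank $b<a$, then there is a nonzero
$c\in\Z^a$ with $c^{\mathsf T}V=0$ and
$\|c\|_\infty\le\det(V^{\mathsf T}V)^{1/(2(a-b))}$.
\end{lemma}

A family of sets is \emph{laminar} if any two members are nested or disjoint.
A laminar family on $r$ points has at most $2r$ distinct nonempty members. If
the rows of a zero--one matrix are indicators of a laminar family, all its
minors lie in $\{0,\pm1\}$. To see this, take a square submatrix with distinct
rows and subtract from each row its maximal proper subrows. The rows become
disjoint.

Let $\T=\mathbb R/\Z$, and let $\|\xi\|$ be the distance from $\xi$ to $\Z$.
For $\nu\in\ell_1(\Z^d)$, put
$\widehat\nu(\xi)=\sum_x\nu(x)e^{2\pi\ii\langle\xi,x\rangle}$. The unit mass at
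$x$ is denoted by $\Delta_x$. The next lemma uses the classical kernels of
Jackson and de la Vall\'ee Poussin.

\begin{lemma}\label{lem:kernels}
Let $A,s,u\ge1$ be integers, and let $0<\theta\le1/4$.
\begin{enumerate}
\item[(i)] There are probability distributions $\rho_{A,s}$ on
$\Z\cap[-A,A]$ and $\rho'_{A,s}$ on $\Z$ such that
$\|\rho_{A,s}-\rho'_{A,s}\|_1\le4^{1-s}$, and the Fourier transform of
$\rho'_{A,s}$ vanishes for $\|\xi\|>s/A$.
\item[(ii)] There is a decomposition $\Delta_u-\Delta_0=\sigma+\eta$ in
$\ell_1(\Z)$ such that $\|\eta\|_1\le27u\theta$, and $\widehat\sigma(\xi)=0$
for $\|\xi\|\le\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $\rho'_{A,s}$ be proportional to
$\kappa(x)=\bigl(\sin(\pi x/A)/(\pi x/A)\bigr)^{2s}$. The transform of $\kappa$
is the $2s$-fold convolution of the uniform density on $\|\xi\|\le1/(2A)$, so
it has the required support. At least $A$ integers satisfy $|x|\le A/2$, and
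each has $\kappa(x)\ge(2/\pi)^{2s}$. Also
\[
 \sum_{|x|>A}\kappa(x)\le2\pi^{-2s}\int_A^\infty(A/x)^{2s}\,dx\le2A\pi^{-2s}.
\]
Hence $|x|>A$ has probability at most $2\cdot4^{-s}$. Let $\rho_{A,s}$ be
$\rho'_{A,s}$ conditioned on $|x|\le A$.

For (ii), let $\alpha,\beta\in\ell_2(\Z)$ have as transforms the indicators of
$\|\xi\|\le\theta$ and $\|\xi\|\le2\theta$. The pointwise product
$\kappa=\alpha\beta/(2\theta)$ is summable, and $\widehat\kappa=1$ on
$\|\xi\|\le\theta$. Put $\eta=\kappa(\cdot-u)-\kappa$. Its transform agrees
with that of $\Delta_u-\Delta_0$ on this interval. By Parseval's identity, a
shift by $u$ moves $\alpha$ by at most $2\pi u\theta\|\alpha\|_2$ and $\beta$
by at most $4\pi u\theta\|\beta\|_2$. Cauchy--Schwarz gives
$\|\eta\|_1\le6\pi u\theta\sqrt{2\theta}\sqrt{4\theta}/(2\theta)\le27u\theta$.
\end{proof}

\section{A multiscale hard family}\label{sec:family}
\subsection{Description of the family}
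Fix an integer $T\ge1$ and a number $\delta\le2^{-10}$ whose reciprocal is a
power of two. Put
\[
 L=8T/\delta,\qquad R=8/\delta^3,\qquad
 \ell_0=1,\quad\ell_1=64,\quad\ell_{h+1}=2^{\sqrt{\ell_h}}\quad(h\ge1).
\]
Let $H$ be the least index with $\ell_H\ge L$, and put
\[
 \Gamma=2^{(H+1)^2}R,\qquad\Lambda_h=\Gamma\ell_h.
\]
All $\ell_h$ and $\Lambda_h$ are powers of two. We have $H\ge3$. Since
$\ell_{h+2}\ge2^{\ell_h}$ for $h\ge2$, we also have $H=O(\log^*L)$.

\paragraph{Levels and blocks.}
The members of $[L]$ are called \emph{levels}. For $0\le h\le H$, cut $[L]$
into consecutive intervals of length $\ell_h$, the last possibly shorter. These
are the \emph{blocks of tier $h$}. Tier $0$ consists of the single levels, and
tier $H$ consists of $[L]$. Blocks of different tiers are regarded as distinct.
There are at most $L$ blocks of positive tier. The \emph{sub-blocks} of a
tier-$h$ block are the tier-$(h-1)$ blocks inside it.

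For $j<L$, let $h(j)$ be the least tier at which $j$ and $j+1$ share a block,
and let $h(L)=H$. For $1\le h\le H$, level $j$ ends a block of tier $h-1$
exactly when $h\le h(j)$. Define weights by
\begin{equation}\label{eq:weights}
 u_{L+1}=1,\qquad u_j=\Lambda_{h(j)}^{10}\,u_{j+1}.
\end{equation}

\paragraph{The ground set.}
Take a tree with its root at level $1$, in which each node at level $j<L$ has
$u_j/u_{j+1}$ children. Level $j$ then has $u_1/u_j$ nodes. A node $v$ at level
$j$ carries a \emph{bundle} $B_v$ of $R$ elements, each of weight $u_j$. Let
$N$ be the disjoint union of the bundles. Write $u(S)$ for the weight of $S$,
and put $W=u(N)=LRu_1$.

\paragraph{The hidden data.}
The set $O$ contains a uniformly random half of each bundle, so $u(O)=W/2$.
For a node $v$ at level $j$ and $1\le h\le h(j)$, let $I$ be the tier-$h$ block
containing $j$. Let $E_{v,h}$ be the union of the bundles of $v$ and of its
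ancestors with level in $I$. Then $|E_{v,h}|\le R\ell_h\le\Lambda_h$. Draw a
\emph{table} $\tau_{v,h}:2^{E_{v,h}}\to\Z$ whose entries have law $\rho_{A,s}$,
with
\[
 A=A_{v,h}=u_j/\Lambda_h^3,\qquad s=\Lambda_h.
\]
All halves and all table entries are independent.

\paragraph{The objectives.}
Put $\gamma_{v,h}(s)=A_{v,h}\bigl(1+2s(2\Lambda_h-s)\bigr)$, and define
\[
 g(S)=u(S\cap O)+\sum_{v,h}\tau_{v,h}(S\cap E_{v,h}),\qquad
 \gamma(S)=\sum_{v,h}\gamma_{v,h}(|S\cap E_{v,h}|),
\]
\begin{equation}\label{eq:objective}
 f_+(S)=g(S)+\gamma(S),\qquad
 f_-(S)=\tfrac W2-u(S)+g(S)+\gamma(N\setminus S),\qquad f=f_+f_-.
\end{equation}
Each value in \eqref{eq:objective} is a public function of $S$ and $g(S)$.
Without the tables and $\gamma$, the function $f$ would be the directed cut
function of a weighted complete bipartite graph from $O$ to $N\setminus O$. The
concave term $\gamma$ supplies slack, as in the rounding argument of
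\citet[Section~10.4]{JSY}.

\subsection{Analysis of the family}
\begin{lemma}\label{lem:size}
We have $|N|\le W$ and
$\log W=O\bigl(L(\log(1/\delta)+(\log^*L)^2)\bigr)$.
\end{lemma}
\begin{proof}
All weights are positive integers, so $|N|\le W$. If $j<L$ and $h(j)=h$, then
$\ell_{h-1}$ divides $j$. Moreover, $\log\ell_H=\sqrt{\ell_{H-1}}\le L$. Hence
\[
 \sum_{j=1}^L\log\ell_{h(j)}
 \le L+L\sum_{h\ge1}\frac{\log\ell_h}{\ell_{h-1}}
 =L+L\Bigl(6+\sum_{h\ge1}\ell_h^{-1/2}\Bigr)\le8L.
\]
By \eqref{eq:weights}, $\log u_1\le10L(\log\Gamma+8)$. Finally,
$\log\Gamma=O(\log(1/\delta)+H^2)$.
\end{proof}

Define the \emph{imbalance} of a set by
\[
 x(S)=\bigl(u(S\cap O)-u(S\setminus O)\bigr)^+/W\in[0,1/2].
\]

\begin{lemma}\label{lem:family}
For every choice of the hidden data, $f$ and $f_+$ are submodular with values
in $\{0,\dots,W^2\}$, and $f_+$ is monotone. Moreover,
\begin{align}
 f(S)&\le\bigl(\tfrac14+2x(S)+4\delta\bigr)f(O)
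   &&\text{for all }S,\label{eq:gap-u}\\
 f_+(S)&\le\bigl(\tfrac12+x(S)+2\delta\bigr)f_+(O)
   &&\text{if }u(S)\le W/2.\label{eq:gap-m}
\end{align}
\end{lemma}
\begin{proof}
Let $\tau$ be any function from the subsets of $E_{v,h}$ to $[-A,A]$, where
$A=A_{v,h}$. Its first and second differences have magnitude at most $2A$ and
$4A$. On $\{0,\dots,\Lambda_h\}$, the function $\gamma_{v,h}$ is at least $A$,
has increments at least $2A$, and has second differences $-4A$. Therefore
$X\mapsto\tau(X)+\gamma_{v,h}(|X|)$ is nonnegative, monotone, and submodular.
It is at most $4A\Lambda_h^2=4u_j/\Lambda_h$. These upper bounds sum to at most
$Lu_1\sum_{h\ge1}4/\Lambda_h\le\delta W$.

Applying this to the tables shows that $f_+$ is nonnegative, monotone, and
submodular. Applying it to $X\mapsto\tau_{v,h}(E_{v,h}\setminus X)$ shows the
same for $S\mapsto f_-(N\setminus S)$. Thus $f_-$ is nonnegative,
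nonincreasing, and submodular. We also obtain
\begin{equation}\label{eq:close}
 0\le f_+(S)-u(S\cap O)\le\delta W,\qquad
 0\le f_-(S)-\bigl(\tfrac W2-u(S\setminus O)\bigr)\le\delta W.
\end{equation}
This gives the range of values. For $i\notin S$,
\[
 f(i\mid S)=f_+(i\mid S)\,f_-(S+i)-f_+(S)\,|f_-(i\mid S)|.
\]
As $S$ grows, both nonnegative factors of the first product decrease, and both
factors of the second increase. Hence $f$ is submodular.

By \eqref{eq:close}, $f(O)\ge W^2/4$ and $f_+(S)+f_-(S)\le(1/2+y)W$, where
$y=x(S)+2\delta\le1$. So
$f(S)\le(1/2+y)^2W^2/4\le(1/4+2y)f(O)$. Finally, if $u(S)\le W/2$, then
$u(S\cap O)\le W/4+x(S)W/2$. Since $f_+(O)\ge W/2$, this gives
\eqref{eq:gap-m}.
\end{proof}

\section{Counting the scales of one frequency}\label{sec:count}
This section is deterministic. Fix a root-to-leaf path $v_1,\dots,v_L$, and
abbreviate $B_j=B_{v_j}$ and $E_{j,h}=E_{v_j,h}$. Fix sets
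$S_1,\dots,S_m\subseteq N$ and numbers $\lambda_1,\dots,\lambda_m\in\T$. Write
$\lambda(C)=\sum_{t\in C}\lambda_t$, and put $\theta_j=1/(\Gamma^2u_j)$.

A level $j$ is \emph{active} if
\[
 \|\lambda(\{t:i\in S_t\})\|>\theta_j\quad\text{for some }i\in B_j.
\]
A block of tier $h\ge1$ is \emph{quiet} if, for the last level $j$ of each of
its sub-blocks,
\[
 \|\lambda(\{t:S_t\cap E_{j,h}=X\})\|\le\Lambda_h^4/u_j
 \quad\text{for all }X\subseteq E_{j,h}.
\]

\begin{theorem}\label{thm:count}
There are at most $3m$ active levels $j$ such that every block of positive tier
containing $j$ is quiet.
\end{theorem}

\subsection{The grouping process}
Two indices $t,t'\in[m]$ \emph{agree} on a set of levels if
$S_t\cap B_j=S_{t'}\cap B_j$ for each level $j$ in that set. We give every
block $I$ a family $\cG_I$ of \emph{groups} and a family $\cR_I$ of
\emph{remainders}. Together they partition $[m]$, and indices in the same part
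agree on $I$.

The groups of the top block are the $m$ singletons, and it has no remainders.
Now let $J$ be a sub-block of $I$. The \emph{classes} of $J$ are obtained by
merging those groups of $I$ that agree on all levels from $\min I$ to $\max J$.
From one sub-block of $I$ to the next, classes can only split. A class of $J$
is \emph{old} if it is also a class of the preceding sub-block of $I$, and
\emph{new} otherwise. All classes of the first sub-block are new. Set
\[
 \cG_J=\{\text{new classes of }J\},\qquad
 \cR_J=\cR_I\cup\{\text{old classes of }J\}.
\]
These families again partition $[m]$, and each part agrees on $J$.

A block $I$ of tier $h\ge1$ is \emph{crowded} if $|\cG_I|>\Lambda_h$. It is
\emph{good} if it is quiet and not crowded. A level is \emph{clean} if all
blocks of positive tier containing it are good.

\subsection{Analysis of the process}
\begin{lemma}\label{lem:groups}
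Each tier has at most $2^Hm$ groups in total. At most $m$ levels lie in crowded
blocks.
\end{lemma}
\begin{proof}
The groups of all sub-blocks of $I$ are distinct unions of groups of $I$, and
they form a laminar family. There are therefore at most $2|\cG_I|$ of them, and
the total at most doubles from each tier to the one below. It follows that tier
$h$ has at most $2^Hm/(\Gamma\ell_h)$ crowded blocks. Over all tiers, they
cover at most $H2^Hm/\Gamma\le m$ levels.
\end{proof}

The next lemma shows that remainders are negligible, so an active level is
witnessed by its groups alone.

\begin{lemma}\label{lem:witness}
For every clean active level $j$, there is a union $C_j$ of groups of the
tier-$0$ block $\{j\}$ such that
\[
 \theta_j/2<\|\lambda(C_j)\|\le2\Lambda_1^5/u_j.
\]
\end{lemma}
\begin{proof}
Put $r_I=\sum_{C\in\cR_I}\|\lambda(C)\|$. Suppose that $I$ is a good block of
tier $h$ with $r_I\le\theta_{\min I}/2$. We show that every sub-block $J$
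satisfies $r_J\le\theta_{\min J}/2$.

Let $J$ be a sub-block with last level $p$. A class $C$ of $J$ has a common
trace $X=S_t\cap E_{p,h}$, and different classes have different traces. The
set of all indices with trace $X$ is the union of $C$ and some remainders of
$I$. Each remainder occurs for only one trace. There are at most $\Lambda_h$
classes and $I$ is quiet, so
\begin{equation}\label{eq:classes}
 r_I+\sum_{C\text{ class of }J}\|\lambda(C)\|
 \le2r_I+\Lambda_h\cdot\frac{\Lambda_h^4}{u_p}
 \le\frac{2\Lambda_h^5}{u_p}.
\end{equation}
The last step uses $2r_I\le\theta_{\min I}\le1/u_p$.

The first sub-block has the same remainders and the same first level as $I$,
so it satisfies the claim. Suppose that $J'$ follows $J$ in $I$. Its old
classes are classes of $J$, and $h(p)=h$. By \eqref{eq:classes} and
\eqref{eq:weights},
\[
 r_{J'}\le\frac{2\Lambda_h^5}{u_p}=\frac{2}{\Lambda_h^5u_{p+1}}
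 \le\frac{\theta_{p+1}}2.
\]
This proves the claim.

The top block has no remainders. Descending through the blocks that contain a
clean level $j$, we obtain $r_{\{j\}}\le\theta_j/2$. Let $i\in B_j$ witness
that $j$ is active. Let $C_j$ be the union of those groups of $\{j\}$ whose
sets $S_t$ contain $i$. Then $\{t:i\in S_t\}$ is the union of $C_j$ and some
remainders, which gives the lower bound. The upper bound is \eqref{eq:classes}
for the tier-$1$ block containing $j$, with $J=\{j\}$.
\end{proof}

\begin{lemma}\label{lem:relation}
Choose $2m$ distinct levels, and for each chosen $j$ a union $C_j$ of groups of
$\{j\}$. There are integers $c_j$, not all zero, with $|c_j|\le\Gamma$ and
$\sum_jc_j\mathbf1_{C_j}=0$.
\end{lemma}
\begin{proof}
Let $V$ be the $2m\times m$ matrix with rows $\mathbf1_{C_j}$. We may assume
$V\ne0$. Regard each group as labelled by its block. For $1\le h\le H$, let
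$P_h$ be the zero--one matrix that expresses each group of tier $h-1$ as a
union of groups of the enclosing tier-$h$ block. Let $P_0$ express the sets
$C_j$ as unions of groups of tier $0$. Then
\[
 V=P_0P_1\cdots P_H.
\]
The rows of each factor are laminar, so its minors lie in $\{0,\pm1\}$. By
Lemma~\ref{lem:groups}, the $H$ inner dimensions are at most $2^Hm$. The
Cauchy--Binet formula bounds every $b\times b$ minor of $V$ in absolute value
by
\[
 \binom{2^Hm}{b}^{H}\le\binom{2^Hm}{m}^{H}\le(e2^H)^{Hm}\le2^{H(H+2)m}.
\]
Let $V'$ consist of $b=\operatorname{rank}V\le m$ independent columns of $V$.
A second use of Cauchy--Binet gives
\[
 1\le\det({V'}^{\mathsf T}V')\le2^{2m}\,2^{2H(H+2)m}=2^{2m(H+1)^2}.
\]
Since $2m-b\ge m$, Lemma~\ref{lem:siegel} provides a nonzero integer vector $c$
with $c^{\mathsf T}V'=0$ and $\|c\|_\infty\le2^{(H+1)^2}\le\Gamma$. The columns
of $V'$ span those of $V$, so $c^{\mathsf T}V=0$.
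\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Suppose that there are more than $3m$ such levels. By Lemma~\ref{lem:groups},
at least $2m$ of them are clean. Take their sets $C_j$ from
Lemma~\ref{lem:witness}. Lemma~\ref{lem:relation} gives
$\sum_jc_j\lambda(C_j)=0$ in $\T$. Let $p$ be the largest level with
$c_p\ne0$. Since $u_p\ge\Lambda_1^{10}$, we have
$|c_p|\,\|\lambda(C_p)\|\le1/2$. Multiplication by $c_p$ thus causes no
wraparound, and $\|c_p\lambda(C_p)\|>\theta_p/2$. On the other hand,
consecutive weights have ratio at least $\Lambda_1^{10}$, so
\[
 \sum_{j<p}\|c_j\lambda(C_j)\|
 \le2\Gamma\Lambda_1^5\sum_{j<p}\frac1{u_j}
 \le\frac{4\Gamma}{\Lambda_1^5u_p}<\frac{\theta_p}2.
\]
This contradicts the relation.
\end{proof}

\section{The complete lower bound}\label{sec:lower}
Fix a $T$-query algorithm with access to $f$ or to $f_+$. We first show that it
learns little along any one path, and then average over paths.

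\subsection{The spectrum and the input distribution}
Fix a path $v_1,\dots,v_L$, and condition on all halves and tables that belong
to nodes off the path. Let $z_j\in\{0,1\}^{B_j}$ be the indicator of
$O\cap B_j$. The remaining data form an integer vector $\omega\in\Z^d$, whose
coordinates are those of $u_1z_1,\dots,u_Lz_L$ and the entries of the tables
$\tau_{v_j,h}$. We can write
\[
 g(S)=g_\omega(S):=g_0(S)+\langle\chi(S),\omega\rangle
\]
with $g_0$ fixed. The zero--one vector $\chi(S)$ selects the coordinate of each
path element in $S$, and the entry at $S\cap E_{j,h}$ of each table
$\tau_{v_j,h}$.

We extend the oracle to every $\omega\in\Z^d$. On address $S$, reduce
$g_\omega(S)$ modulo $2W+1$ into $[-W,W]$ and apply \eqref{eq:objective}. If
the result is outside $\{0,\dots,W^2\}$, answer zero. True instances have
$|g|\le W$ and are unaffected. Viewed as a circuit with $T$ oracle gates, the
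algorithm now has an output distribution $P_\omega$ for every $\omega$.

\begin{lemma}\label{lem:spectrum}
For each $S$, the function $\omega\mapsto P_\omega(S)$ is a finite linear
combination of characters $e^{2\pi\ii\langle\xi,\omega\rangle}$ with
\begin{equation}\label{eq:frequency}
 \xi=\sum_{t=1}^{2T}\lambda_t\chi(S_t),\qquad
 \lambda_t\in\T,\quad S_t\subseteq N.
\end{equation}
\end{lemma}
\begin{proof}
On an address $S'$, the oracle depends only on $g_\omega(S')$ modulo $2W+1$.
Fourier expansion therefore writes it as a finite sum
$\sum_{S',\lambda}e^{2\pi\ii\lambda g_\omega(S')}U_{S',\lambda}$, where the
operators $U_{S',\lambda}$ do not depend on $\omega$. After measurements are
deferred, an output probability contains $T$ copies of this sum and $T$ copies
of its adjoint. Expanding the product proves the lemma.
\end{proof}

Given $z=(z_1,\dots,z_L)$, the law of $\omega$ is a tensor product with one
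factor for each block. The factor of a tier-$0$ block $\{j\}$ is
$\Delta_{u_jz_j}$. The factor of a block of tier $h\ge1$ is the joint law of
the tables $\tau_{v_j,h}$, where $j$ ranges over the last levels of its
sub-blocks.

\begin{lemma}\label{lem:split}
The factor of each block $I$ can be written as $\nu_I+\eta_I$ with
$\|\eta_I\|_1\le\delta^{|I|+1}$, so that the following holds for every
frequency \eqref{eq:frequency}.
\begin{enumerate}
\item[(i)] If $I$ has positive tier, then $\nu_I$ is a probability
distribution whose transform vanishes unless $I$ is quiet. Neither $\nu_I$ nor
$\eta_I$ depends on $z$.
\item[(ii)] If $I=\{j\}$ has tier $0$, then $\nu_I=\Delta_0+\sigma_j$, where
$\|\sigma_j\|_1\le3$ and the transform of $\sigma_j$ vanishes unless $j$ is
active. Both $\sigma_j$ and $\eta_I$ depend only on $z_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), replace $\rho_{A,s}$ by $\rho'_{A,s}$ in each entry. The coordinate of
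$\xi$ at the entry $\tau_{v_j,h}(X)$ is $\lambda(\{t:S_t\cap E_{j,h}=X\})$, and
$s/A=\Lambda_h^4/u_j$. Lemma~\ref{lem:kernels}(i) gives the claim about the
transform. There are at most $\ell_h2^{R\ell_h}$ entries, and $\Gamma\ge16R$.
Hence the error is at most
$\ell_h2^{R\ell_h}4^{1-\Gamma\ell_h}\le2^{-2R\ell_h}\le\delta^{|I|+1}$.

For (ii), pass from $0$ to $u_jz_j$ one coordinate at a time. This writes
$\Delta_{u_jz_j}-\Delta_0$ as a sum of $R/2$ translates of one-dimensional
differences $\Delta_{u_j}-\Delta_0$. Apply Lemma~\ref{lem:kernels}(ii) to each
with $\theta=\theta_j$. Let $\sigma_j$ and $\eta_I$ be the sums of the two
kinds of parts. Then $\|\eta_I\|_1\le27R/\Gamma^2\le\delta^2$, and consequently
$\|\sigma_j\|_1\le2+\delta^2$. The coordinate of $\xi$ at $i\in B_j$ is
$\lambda(\{t:i\in S_t\})$, so the transform of $\sigma_j$ vanishes unless $j$
is active.
\end{proof}

\subsection{Correlation with the hidden set}
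For an output $S$, put $D_v=|S\cap B_v\cap O|-|(S\cap B_v)\setminus O|$. A node
is \emph{hit} if $D_v\ge\delta R$. A path is \emph{won} if at least $3\delta L$
of its nodes are hit.

\begin{lemma}\label{lem:path}
Every fixed path is won with probability at most $2\delta$.
\end{lemma}
\begin{proof}
Keep the conditioning above. If $\mu_z$ denotes the law of $\omega$ given $z$,
the probability in question is
\begin{equation}\label{eq:win}
 \E_z\sum_\omega\mu_z(\omega)\sum_SP_\omega(S)\,
 \mathbf1[S\text{ wins the path for }z].
\end{equation}
This expression is linear in $\mu_z$, and its inner sum lies in $[0,1]$ for
every $\omega\in\Z^d$. Expand $\mu_z=\bigotimes_I(\nu_I+\eta_I)$. The
\emph{cost} of a term is the sum of $|I|$ over the blocks that take $\eta_I$.

\paragraph{Terms of large cost.}
There are at most $2L$ blocks, and $\|\nu_I\|_1\le1+\delta^2$. The terms of
cost greater than $\delta L$ therefore have total norm at most
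\[
 \delta^{\delta L}\prod_I\bigl(\|\nu_I\|_1+\delta^{-|I|}\|\eta_I\|_1\bigr)
 \le\delta^{\delta L}(1+\delta+\delta^2)^{2L}
 \le(e^3\delta)^{\delta L}\le\delta.
\]
The last step uses $\delta L\ge2$ and $\delta\le e^{-6}$. These terms
contribute at most $\delta$ to \eqref{eq:win}.

\paragraph{Terms that vanish.}
In every other term, expand each tier-$0$ factor $\nu_{\{j\}}$ as
$\Delta_0+\sigma_j$. This gives at most $6^L$ terms in all, each of norm at
most $3^L$. For such a term, let $K$ be the set of levels whose tier-$0$ factor
is not $\Delta_0$.

Suppose that the transform of the term is nonzero at a frequency
\eqref{eq:frequency}. At most $\delta L$ levels lie in a block that takes
$\eta_I$. By Lemma~\ref{lem:split}, every other level of $K$ is active, and all
its blocks of positive tier are quiet. Theorem~\ref{thm:count} with $m=2T$
gives $|K|\le\delta L+6T\le2\delta L$. By Lemma~\ref{lem:spectrum}, a term with
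$|K|>2\delta L$ thus contributes exactly zero.

\paragraph{Terms that must guess.}
A term with $|K|\le2\delta L$ does not depend on the vectors $z_j$ with
$j\notin K$. Average over these vectors first, with $\omega$ and $S$ fixed.
The quantity $D_v/2$ is the deviation from its mean of a sum of $R/2$ samples
drawn without replacement. So each node outside $K$ is hit independently with
probability at most $e^{-\delta^2R}$. Winning needs at least $\delta L$ such
hits, which has probability at most $2^Le^{-\delta^3RL}=2^Le^{-8L}$. Together
these terms contribute at most
$6^L\,3^L\,2^Le^{-8L}\le e^{-L}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:knap}]
Choose $\delta\in(2^{-11}\eps,2^{-10}\eps]$ with $1/\delta$ a power of two, and
put $T=Q+1$. Suppose that \eqref{eq:main} fails. If $c_0$ is small enough, then
$L\le\log n$, and Lemma~\ref{lem:size} gives $|N|\le W\le n$. Add dummy
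elements that the objective ignores until there are $n$ elements. Deleting
them from queries and outputs gives an algorithm for our family.

A uniformly random path contains a given node of level $j$ with probability
$u_j/u_1$. Hence
\[
 \frac{u(S\cap O)-u(S\setminus O)}W
 =\E_{\mathrm{path}}\frac1{LR}\sum_{j=1}^LD_{v_j}.
\]
Always $D_v\le R/2$. The quantity being averaged is therefore at most $1/2$,
and it is at most $\delta+3\delta/2$ if the path is not won.
Lemma~\ref{lem:path} gives
\[
 \E x(S)\le\tfrac52\delta+\tfrac12\cdot2\delta\le4\delta,
\]
where the expectation is over the hidden data and the algorithm.

By \eqref{eq:gap-u}, the average ratio is at most $1/4+12\delta<1/4+\eps$. By
Markov's inequality for $2x(S)+4\delta$, ratio $1/4+\eps$ is reached with
average probability at most $12\delta/\eps<1/50$. Each guarantee therefore
fails on some instance. This proves Theorem~\ref{thm:lower}.

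For Theorem~\ref{thm:knap}, let $T$ be the largest integer below the right side
of \eqref{eq:main}; if $T<1$, there is nothing to prove. The family then
depends only on $n$ and $\eps$. Use the objective $f_+$, with either the
knapsack constraint $u(S)\le W/2$ or the partition constraints
$|S\cap B_v|\le R/2$. Dummy elements are unconstrained. In both cases $O$ is
feasible, and every feasible set has $u(S)\le W/2$. By \eqref{eq:gap-m}, the
average ratio of a $T$-query algorithm is at most $1/2+6\delta<1/2+\eps$.
\end{proof}

\section{An unconstrained algorithm for small advantage}\label{sec:small}
\subsection{Algorithm description}
Put $\theta=1/2000$. If $\eps>\theta^2$, Theorem~\ref{thm:small} follows from
\citet[Theorem~1.1]{JSY}, which gives ratio $9/20$ with $O(\log 2n)$ queries.
Assume $\eps\le\theta^2$, and set
\[
 J=\lceil\log(8n/\theta^2)\rceil,\qquad
 w=\max\{12,\lceil280\eps J/\theta\rceil\},\qquad\rho=w/J\le1.
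\]
As in \citet{JSY}, we obtain a scale $B$ from a random set and restrict to a
random subcube, with fixed part $X$ and free part $U$. An \emph{experiment at
scale $s$} applies Lemma~\ref{lem:phase} with $p=1/2$ and with $\lambda$
exponentially distributed of mean $t_s=2^s/B$. A $\sigma_x$ outcome of $-1$ is
called a \emph{click}. Since $\E_\lambda e^{\ii\lambda y}=1/(1-\ii t_sy)$, the
click probability and the $\sigma_y$ mean of element $i$ are
\begin{equation}\label{eq:click}
 \pi_i(s)=\frac12\,\E\frac{(t_sG_i)^2}{1+(t_sG_i)^2}
 \qquad\text{and}\qquad\E\frac{t_sG_i}{1+(t_sG_i)^2}.
\end{equation}
In particular, $\pi_i$ is nondecreasing. The absolute constants $c_1,c_2$ are
chosen in Lemma~\ref{lem:select}.

\begin{algorithm}[One random window of scales]\label{alg:small}\leavevmode
\begin{enumerate}
\item Let $B$ be eight times the value of a uniformly random set. If $B=0$,
return a fresh uniformly random set.
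\item Independently put each element in $U$ with probability $\theta$, in $X$
with probability $(1-\theta)/2$, and in neither otherwise. Draw $s$ uniformly
from $\{-J,\dots,J-1\}$.
\item Estimate all $\pi_i(s)$ and $\pi_i(s+w)$ by repeated experiments, so that
each estimate errs by more than $1/16$ with probability at most $\theta^2\rho$.
Element $i$ \emph{passes} if its first estimate is at most $1/8$ and its second
is at least $3/8$.
\item At each scale from $s-c_1-2$ to $s+w+c_1+2$, run one $\sigma_x$
experiment and $c_2$ $\sigma_y$ experiments. The \emph{vote} of $i$ is its
majority $\sigma_y$ outcome at the first scale where it clicked, if there is
one.
\item Let $A$ consist of the elements that pass and vote $+1$. Let $Z$ be the
union of $X$ and a fresh $\frac12$-sample of $U$. Return the better of $Z$ and
$Z\cup A$.
\end{enumerate}
\end{algorithm}
By Hoeffding's inequality, the algorithm makes
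$O(w+\log(2/\rho))=O(\eps\log n+\log(1/\eps))$ queries.

\subsection{Analysis of the algorithm}
Write $V=\OPT_{\mathrm u}$, and assume $V>0$. For $i\in U$, put
$a_i=f(i\mid X)$ and $d_i=a_i-f(i\mid X\cup(U-i))\ge0$. Every marginal of $i$
in the subcube lies in $[a_i-d_i,a_i]$. Call $i$ \emph{steady} if $|a_i|>2d_i$.

\begin{lemma}\label{lem:subcube}
Always $\sum_{i\in U}(-a_i)^+\le V$. If $\varphi(1/2)\le(1/4+\theta^2)V$, then
\[
 \E\sum_{i\in U}d_i\le8\theta^2V,\qquad
 \E\sum_{i\in U}a_i^+\ge\theta V/3.
\]
\end{lemma}
\begin{proof}
Adding all elements with $a_i<0$ to $X$ loses at least $\sum_i(-a_i)^+$. Since
$0\le f\le V$, the first claim follows.

Put $q=(1-\theta)/2$ and $\psi(p)=\varphi(p)+\varphi(1-p)$. By (F1), $\psi$ is
concave, $\psi(q)\le2\varphi(1/2)$, and $\E\sum_id_i=\theta\psi'(q)$. By (F2),
$\psi(1/2-\theta)\ge2(1/4-\theta^2)V$. Therefore
\[
 \theta\psi'(q)\le2\bigl(\psi(q)-\psi(1/2-\theta)\bigr)\le8\theta^2V.
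\]

Let $O$ be optimal and let $Z$ be uniform. By (F2), $\E f(Z\cup O)\ge V/2$.
Also $f(Z\cup O)-f(Z)\le\sum_{i\notin Z}f(i\mid Z)^+$. Hence
$\sum_i\E f(i\mid Z-i)^+\ge2(1/4-\theta^2)V\ge V/3$. Given $i\in U$, the set
$X$ is a $q$-sample of $N-i$ with $q\le1/2$. Diminishing returns gives
$\E[a_i^+\mid i\in U]\ge\E f(i\mid Z-i)^+$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:select}
Fix $X$, $U$, and $B\in[V,8V]$. Every $i\in U$ has $\Prb[i\in A]\le\rho$. A
steady element has $\Prb[i\in A]\le3\theta^2\rho$ if $a_i<0$, and
$\Prb[i\in A]\ge\rho/5$ if $a_i\ge\theta^2V/n$.
\end{lemma}
\begin{proof}
Say that $s$ \emph{fits} $i$ if $\pi_i(s)<1/4<\pi_i(s+w)$. By monotonicity, at
most $w$ values fit, so this event has probability at most $\rho/2$. If $i$
passes and both its estimates are accurate, then $s$ fits $i$. Thus
$\Prb[i\in A]\le\rho/2+2\theta^2\rho\le\rho$.

Let $i$ be steady, and define the integer $s_i$ by $t_{s_i}|a_i|\in[1,2)$. Then
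$G_i$ has the sign of $a_i$, and $2^{r-1}\le t_{s_i+r}|G_i|\le3\cdot2^r$. By
\eqref{eq:click},
\begin{equation}\label{eq:steady}
 \pi_i(s_i+r)\le5\cdot4^r,\qquad\pi_i(s_i)\ge1/10,\qquad
 \pi_i(s_i+3)\ge7/16.
\end{equation}
If $s$ fits $i$, it follows that $s-2\le s_i\le s+w+2$. Step~4 then covers all
scales within distance $c_1$ of $s_i$. The first click occurs at one of these
scales except with probability $2\cdot4^{-c_1}+(9/10)^{c_1}$. At such a scale,
the $\sigma_y$ mean has the sign of $a_i$ and magnitude at least $2^{-c_1}/6$.
Choose $c_1$, and then an odd $c_2$, so that the vote equals the sign of $a_i$
with probability at least $1-\theta^2$ whenever $s$ fits $i$.

For $a_i<0$, this gives $\Prb[i\in A]\le\theta^2\rho/2+2\theta^2\rho$. If
$a_i\ge\theta^2V/n$, then $0\le s_i\le J$. The $w-6\ge w/2$ integers
$s\in[s_i+3-w,s_i-4]$ all lie in the sampled range. By \eqref{eq:steady}, they
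fit $i$, and $i$ passes when its estimates are accurate. Hence
$\Prb[i\in A]\ge(\rho/4)(1-3\theta^2)\ge\rho/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
The set $Z$ is uniform and independent of $B$, and the output is never worse
than $Z$. Since $\eps\le\theta^2$, we may assume
$V/4\le\varphi(1/2)\le(1/4+\theta^2)V$. A uniform set has value at least $V/8$
with probability at least $1/7$, and in that case $B\in[V,8V]$.

Fix such a $B$, and fix $X,U$. We have
$f(Z\cup A)-f(Z)\ge\sum_{i\in A\setminus Z}(a_i-d_i)$. Elements that are not
steady satisfy $|a_i|\le2d_i$. By Lemma~\ref{lem:select} and the first claim of
Lemma~\ref{lem:subcube}, the expected difference is at least
\[
 \frac\rho2\left[\frac15\Bigl(\sum_ia_i^+-2\sum_id_i-\theta^2V\Bigr)
 -3\theta^2V-3\sum_id_i\right].
\]
Averaging over $X,U$ with Lemma~\ref{lem:subcube} gives at least
$(\rho/2)(\theta/15-31\theta^2)V\ge\rho\theta V/40$. The output therefore has
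expected value at least $V/4+\rho\theta V/280\ge(1/4+\eps)V$.
\end{proof}

\section{A constant-query cardinality algorithm}\label{sec:card}
\subsection{Algorithm description}
Put $c=k/n$, $\eta=\eps/9$, and $V=\OPT_k$. After one query and a subtraction,
we may assume $f(\varnothing)=0$. If $k<\eta^{-2}$, classical greedy uses
$O(nk)=O(c^{-1}\eta^{-4})$ queries, so assume $k\ge\eta^{-2}$. Query $M=f(N)$.
Monotonicity and (F3) give $V\le M\le V/c$. If $M=0$, return $\varnothing$.
Otherwise set
\[
 \tau=4M/k,\qquad p=\eta^2c,\qquad r=\lfloor(1-\eta)/p\rfloor,\qquad
 D=\lceil16/(p\eta^2c^4)\rceil.
\]
For a current set $S$, let $Z$ be a $p$-sample of $N\setminus S$. Put
$G_i=f(i\mid S\cup(Z-i))$, which is zero for $i\in S$, and define the clipped
score $s_i=\E\min\{G_i,\tau\}$.

We estimate the scores with the triangular kernel of \citet[Section~6]{JSY}.
Draw $\lambda$ from the density $(1-\cos\tau\lambda)/(\pi\tau\lambda^2)$, whose
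characteristic function is $(1-|y|/\tau)^+$. If $Y_i$ is the $\sigma_x$ outcome
in Lemma~\ref{lem:phase}, with $X=S$ and $U=N\setminus S$, then
$\tau\bigl(1-Y_i/(2\sqrt{p(1-p)})\bigr)$ has mean $s_i$. Let $\widehat s_i$ be
the average over $D$ independent experiments, and put $\widehat s_i=0$ for
$i\in S$. Its standard deviation is at most $\eta c^2\tau/4$. Consequently,
\begin{equation}\label{eq:scores}
 \E\sum_{i\in N}|\widehat s_i-s_i|\le\eta cM\le\eta V,\qquad
 \Prb\bigl[|\widehat s_i-s_i|>\tau/4\bigr]\le\eta.
\end{equation}
The selection rule is a batched form of Random Greedy \citep{BFNS14}.

\begin{algorithm}[Random greedy with clipped scores]\label{alg:card}\leavevmode
\begin{enumerate}
\item Let $S$ be an $\eta c$-sample of $N$.
\item Repeat $r$ times: compute $\widehat s$, let $A$ consist of the $k$
elements with the largest estimates, and add a $p$-sample of $A$ to $S$.
\item Return $S$ if $|S|\le k$, and a uniform $k$-subset of $S$ otherwise.
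\end{enumerate}
\end{algorithm}
The number of queries is $2rD+2=O((\eta c)^{-6})$.

\subsection{Analysis of the algorithm}
The next lemma adapts the credit and overlap accounting of
\citet[Section~7]{JSY}. It does not require all estimates to be accurate at
once.

\begin{lemma}\label{lem:round}
Put $\beta(S)=\E f(S\cup Z)-f(S)$. A round started from $S$ has expected gain
at least $p\bigl(V-f(S)-2\beta(S)-2\eta V\bigr)$.
\end{lemma}
\begin{proof}
Given $A$, diminishing returns bounds the expected gain below by
$p\sum_{i\in A}\E G_i$. Order an optimal set $O$ of size $k$, and let $O_{<e}$
be the predecessors of $e$. Put
\[
 b_e=f(e\mid S\cup O_{<e}),\qquad l_e=\E(b_e-G_e)^+.
\]
Then $V-f(S)\le\sum_eb_e\le V$. Since
$f(e\mid S\cup O_{<e}\cup Z)\le\min\{b_e,G_e\}$, telescoping gives
\[
 \sum_el_e\le f(S\cup O)-f(S)-\E\bigl[f(S\cup O\cup Z)-f(S\cup Z)\bigr]
 \le\beta(S).
\]
Write $\mathrm{Err}=\sum_i|\widehat s_i-s_i|$, and let $O'$ consist of those
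$e\in O$ with $|\widehat s_e-s_e|>\tau/4$. We claim that
\begin{equation}\label{eq:round}
 \sum_{i\in A}\E G_i\ge V-f(S)-2\beta(S)-\mathrm{Err}-\sum_{e\in O'}b_e.
\end{equation}
Together with \eqref{eq:scores}, this proves the lemma.

If all estimates in $A$ are at least $\tau/4$, the left side of
\eqref{eq:round} is at least $k\tau/4-\mathrm{Err}\ge V-\mathrm{Err}$.
Otherwise, every estimate outside $A$ is below $\tau/4$. The choice of $A$
gives
\[
 \sum_{i\in A}\E G_i\ge\sum_{e\in O\cap A}\E G_e
 +\sum_{e\in O\setminus A}s_e-\mathrm{Err}.
\]
Always $\E G_e\ge b_e-l_e$. It remains to show that $s_e\ge b_e-2l_e$ for
$e\in O\setminus(A\cup O')$. If $b_e\le\tau$, then
$s_e\ge\E\min\{G_e,b_e\}=b_e-l_e$. If $b_e>\tau$, we use $s_e\le\tau/2$ to
obtain
\[
 b_e-l_e=\E\min\{G_e,b_e\}\le(b_e/\tau)s_e\le b_e/2.
\]
Thus $b_e-2l_e\le0\le s_e$, and \eqref{eq:round} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:card}]
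Let $S_t$ be the set after $t$ rounds. By (F3), $f(S)\le\max\{1,|S|/k\}V$, so
$\varphi(\eta c)\le2V$. Diminishing returns and the concavity of $\varphi$ give
\[
 \E\beta(S_t)\le\E\beta(S_0)\le\varphi(\eta c+p)-\varphi(\eta c)
 \le\frac p{\eta c}\,\varphi(\eta c)\le2\eta V.
\]
By Lemma~\ref{lem:round},
$\E f(S_{t+1})-\E f(S_t)\ge p\bigl((1-6\eta)V-\E f(S_t)\bigr)$. Since
$pr\ge1-2\eta$,
\[
 \E f(S_r)\ge(1-6\eta)(1-e^{-pr})V\ge(1-1/e-8\eta)V.
\]
By (F3), the last step loses at most $(|S_r|-k)^+V/k$ in expectation. The size
$|S_r|$ is at most the number of successful sampling coins. These coins are
independent, and their sum has mean at most $\eta k+rpk\le k$. Its variance is
also at most $k$, so $\E(|S_r|-k)^+\le\sqrt k$. The loss is at most
$V/\sqrt k\le\eta V$, and the expected ratio is at least
$1-1/e-9\eta=1-1/e-\eps$.
\end{proof}

\end{document}
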